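# Latents before Pixels: The Sharp Sample Cost of Recovering Individual World Latents

Claude

*Autonomous unpublished manuscript*

## Abstract

DSReg identifies the individual latents of a Gaussian world from their dependency footprints without training a decoder. Its guarantees, however, assume an exact or uniformly accurate decoder Jacobian. We determine how much data recovery requires. For smooth, well-conditioned worlds with $d$ latents and curvature order $k\ge3$, the optimal number of independent frames is $d^{k/2+1}$, up to logarithms. With pairs of consecutive frames it is $d^{\min\{3,\,k/2+1\}}$, so the exponent stops growing with the nonlinearity. Reconstructing the observations or their Jacobian requires at least order $d^k$ samples of either kind. The lower bounds hold for noiseless observations, a known optimal encoder, and unlimited computation. The upper bounds hold for every pattern of distinct footprints and are attained in polynomial time. Individual latents can therefore be recovered at sample sizes where reconstruction is impossible.

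## 1 Introduction

A world model is easier to inspect and control when each coordinate tracks one factor of the world. In a Gaussian world, LeJEPA recovers the latent state up to a rotation (Klindt et al., 2026). Zheng et al. (2026) remove that rotation with DSReg, which makes the Jacobian of the observations sparse. Their main condition, Structural Diversity, is that no two latents affect the same set of observed variables.

This settles identifiability but gives no sample bound. The stability theorem for DSReg starts from an estimate of the Jacobian that is accurate almost everywhere, and a Jacobian determines a decoder up to a constant. It is thus unclear whether dropping the decoder saves any data:

> *How many samples do individual latents cost, and is it fewer than reconstruction?*

**Contributions.** We answer with matching bounds. We construct worlds in which every estimator has vanishing correlation with the latents until it has seen order $d^{k/2+1}$ frames. In the same worlds, the Jacobians that DSReg reads cannot be estimated before order $d^k$ samples, even at the anchors. We then give an estimator that meets the first threshold up to logarithms. Finally, we show that keeping the temporal pairs on which a JEPA is trained lowers the optimal exponent to three for every $k\ge4$. This happens although all latents have identical dynamics, so that the embedded pairs alone say nothing about the rotation.

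## 2 Preliminaries

Let $z\sim\mathcal N(0,I_d)$ with $d\ge2$. The next state is $z^+=\rho z+\sqrt{1-\rho^2}\,z'$, where $z'$ is an independent copy of $z$ and $\rho\in(0,1)$. Observations are $x=g(z)\in\mathbb R^p$. As in Zheng et al. (2026), the encoder is at the LeJEPA optimum: $h=Qz$ for an unknown $Q\in O(d)$ with columns $q_1,\dots,q_d$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_s$ for the Gaussian $L^s$ norm. The footprint of latent $i$ is $\mathcal S_i=\{r:\partial_i g_r\not\equiv0\}$, and $I_r=\{i:r\in\mathcal S_i\}$.

**Definition 1 (Regular worlds).** A world $(g,Q)$ belongs to $\mathcal W(d,\sigma,B)$ if $g$ is $C^2$ and the following hold for every $r$.

1. *Structural Diversity:* the footprints are pairwise distinct.
2. *Bounded rows:* $|\nabla g_r|\le1$ everywhere.
3. *No-cancellation margin:* $\|\partial_vg_r\|_2\ge\sigma$ for every unit vector $v$ supported on $I_r$.
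4. *Bounded curvature:* $\|\nabla\partial_vg_r\|_2^2\le B\|\partial_vg_r\|_2^2$ for every $v$.

The *curvature order* is $k=\lfloor B\rfloor+1$.

Conditions 1–3 are those of Theorem 3 of Zheng et al. (2026), with the row bound normalized to one. Condition 4 measures nonlinearity. Polynomials of degree $k$ satisfy it with $B=k-1$, and under condition 3 any $g$ with square-integrable Hessians satisfies it for some $B$.

Since $|I_r|\sigma^2\le1$, the margin $\sigma\asymp d^{-1/2}$ is the best possible once an observation depends on a constant fraction of the latents. Fully nested footprints are one such case.

**Data and score.** A *frame* is a draw of $(h,x)$, and a *pair* is a draw of $(h,x,h^+,x^+)$. An estimator knows $\sigma,B,\rho$, receives $n$ independent frames or $n$ independent pairs, and returns a $d\times d$ matrix $R$ with unit rows. Its score is the mean correlation coefficient of $Rh$ with $z$,
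$$\mathrm{MCC}=\max_{\pi\in S_d}\frac1d\sum_{i=1}^d|(RQ)_{\pi(i),i}|.$$
The constants $c,C>0$ depend only on $B$ and $\rho$ and may change between lines.

## 3 Sample Complexity under Structural Diversity

We first state the thresholds. Section 3.1 gives the lower bounds, and Section 3.2 gives the estimators that meet them. Proofs are in Appendix A.

**Theorem 1 (Sharp thresholds).** *Fix $\rho\in(0,1)$ and a non-integer $B>2$. There is $c_*>0$ with the following property. Over the worlds in $\mathcal W(d,c_*/\sqrt d,B)$ with $p\le d^2$, the least sample size at which some estimator guarantees $\mathbb E\,\mathrm{MCC}\ge0.99$ is*
$$\widetilde\Theta\big(d^{k/2+1}\big)\ \text{for frames},\qquad \widetilde\Theta\big(d^{\min\{3,\,k/2+1\}}\big)\ \text{for pairs}.$$
*Both rates are attained in polynomial time.*

Here $\widetilde\Theta$ hides powers of $\log d$, which occur only in the upper bounds. Together with Theorem 2(c) below, this gives three different costs.

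| Task | Samples ($k\ge4$) | At $k=10$ |
|---|---|---|
| Latents from pairs | $\widetilde\Theta(d^3)$ | $d^3$ |
| Latents from frames | $\widetilde\Theta(d^{k/2+1})$ | $d^6$ |
| Decoder or Jacobian, from either | $\Omega(d^k)$ | at least $d^{10}$ |

### 3.1 Worlds that hide their rotation

**The construction.** Let $m=d-1$ and $J=4k+1$. Fix a smooth function $\phi:[0,\infty)\to(0,\infty)$ with $s\phi(s)^2\le1$ for all $s$ and with equality for $s\ge1/4$. For $w\in\mathbb R^m$ define
$$\nu(w)=\phi(|w|^2/m)\frac{w}{\sqrt m},\qquad F(w)=\langle T_k,\nu(w)^{\otimes k}\rangle+\theta\langle T_J,\nu(w)^{\otimes J}\rangle .$$
The tensors $T_k,T_J$ have independent standard Gaussian entries, and $\theta\in(0,1)$ is a small constant.

Take independent copies $F_1,\dots,F_d$ of $F$ and an independent Haar rotation $Q\in SO(d)$. Let $z_{-r}$ be $z$ with coordinate $r$ deleted, and let $\psi(z)=\sqrt{d+|z|^2}$. For $r\in[d]$ and a small constant $c_0$, set
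$$g_r(z)=c_0F_r(z_{-r}),\qquad g_{d+r}(z)=\tfrac12\big(\psi(z)+(Qz)_r\big),\qquad g_{2d+1}(z)=\psi(z).\tag{1}$$

Every such world has the same optimal encoder, the linear map $h_r=2x_{d+r}-x_{2d+1}$. Access to the encoder therefore reveals nothing. The last $d+1$ observations are known functions of $h$, and all information about $Q$ lies in the first $d$.

**Theorem 2 (Lower bounds).** *Fix $\rho$ and a non-integer $B>2$. For suitable constants $\theta,c_0,c_*$ and all large $d$, the random world (1) belongs to $\mathcal W(d,c_*/\sqrt d,B)$ with probability at least $1-e^{-cd}$. For $n\le d^k$ the following hold, with expectations over the world and the data.*

*(a) Every estimator using $n$ frames has*
$$\mathbb E\,\mathrm{MCC}\le C\sqrt{\frac{\log d}{d}}+\frac{Cn}{d^{k/2+1}}.$$

*(b) Every estimator using $n$ pairs has*
$$\mathbb E\,\mathrm{MCC}\le C\sqrt{\frac{\log d}{d}}+\frac{Cn}{d^{k/2+1}}+C\sqrt{\frac n{d^3}}.$$

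*(c) Let $r\le d$. Let $U$ be $g_r$ at a fresh latent state, or $\nabla g_r$ at a fresh state or at a sample point with a fixed index. Every estimate $\widehat U$ based on $n$ pairs, the evaluation point, and $Q$ itself has*
$$\mathbb E|\widehat U-U|^2\ge\Big(1-\frac{Cn}{d^k}-\frac Cd\Big)\mathbb E|U|^2,\qquad\text{where }\mathbb E|U|^2\ge c.$$

**Stronger structural conditions do not help.** The footprints in (1) are $\mathcal S_i=[p]\setminus\{i\}$, so $\bigcap_{r\in[d]\setminus\{i\}}I_r=\{i\}$. The lower bounds thus hold even under the intersection form of Structural Sparsity (Zheng et al., 2022).

**Consequence for DSReg.** Part (a) applies to DSReg fit on independent frames. Part (c) concerns its stability theorem, which in these worlds needs every Jacobian row to within error $O(d^{-1/2})$. No procedure achieves this with probability tending to one from $o(d^k)$ samples. Otherwise, clipping the estimated row to the unit ball would give mean squared error $o(1)$, since $U$ has bounded fourth moment, and this contradicts (c).

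> **Insight.** Below $d^k$ samples, no decoder or local Jacobian for the informative observations does appreciably better than the constant zero. An optimal method has to find the footprints without learning either.

### 3.2 Estimators that meet the bounds

The object we estimate is the projector onto the latents that observation $r$ depends on,
$$P_r=\sum_{i\in I_r}q_iq_i^\top .$$
In each sampling model we construct a statistic whose expectation has the same range as $P_r$.

**From pairs.** Put $u=(h^+-h)/\sqrt{2(1-\rho)}$ and $\bar u=(h^++h)/\sqrt{2(1+\rho)}$. Let $\widehat G_r$ be the sample mean of
$$\frac{(x_r^+-x_r)^2}{4}\left(\frac{uu^\top-I}{1-\rho}-\frac{\bar u\bar u^\top-I}{1+\rho}\right),\tag{2}$$
and set $\lambda=\rho^B\sigma^2$.

**From frames.** Let $\{H_\alpha\}$ be the $D=\binom{d+k-1}{k-1}$ orthonormal Hermite polynomials of degree below $k$. Define the $d\times D$ matrix $\Psi(h)$ by
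$$\Psi(h)_{i\alpha}=h_iH_\alpha(h)-\partial_iH_\alpha(h).$$
Split the frames into two halves, and each half into disjoint couples $(h,x),(h',x')$. Let $\widehat A_{r,1}$ and $\widehat A_{r,2}$ be the means of $(x_r-x_r')\Psi(h)$ over the two halves. Set
$$\widehat G_r=\tfrac12\big(\widehat A_{r,1}\widehat A_{r,2}^\top+\widehat A_{r,2}\widehat A_{r,1}^\top\big),\qquad \lambda=(1-B/k)\sigma^2.\tag{3}$$

**From subspaces to latents.** In both cases let $\widehat P_r$ project onto the eigenvectors of $\widehat G_r$ with eigenvalue above $\lambda/4$. Isolating one latent may require intersecting $d-1$ of these subspaces, and adding their errors would cost powers of $d$. The next result loses only a logarithm.

**Proposition 1 (Assembly).** *Assume Structural Diversity. Suppose we are given $0<\eta<1/(2+2\log_2d)$ and projectors with $\|\widehat P_r-P_r\|\le\eta$ for all $r$. A polynomial-time algorithm returns the exact set of footprints and a matrix $R\in O(d)$ with*
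$$1-\mathrm{MCC}\le144\,\eta^2\log_2d .$$

**Theorem 3 (Upper bounds).** *Let $B\ge1$, $\delta\in(0,1/2)$ and $L=\log(ndp/\delta)$. For a sufficiently large constant $C$, define*
$$\varepsilon=CL^C\frac{d^{k/2}}{n\sigma^2}\ \text{ for frames},\qquad \varepsilon=CL^C\frac{d}{n\sigma^4}\ \text{ for pairs}.$$
*If $\varepsilon\le1$, then in every world of $\mathcal W(d,\sigma,B)$, with probability at least $1-\delta$, the estimator above finds all footprints exactly and has $\mathrm{MCC}\ge1-\varepsilon$. It uses a number of arithmetic operations polynomial in $n,d,p$.*

For orthogonal $R$, the conclusion says that $RQ$ is within $\sqrt{2d\varepsilon}$ of a signed permutation in Frobenius norm.

> **Insight.** Independent latent states are almost orthogonal, so a degree-$k$ dependence correlates their observations only at order $d^{-k/2}$. Consecutive states stay correlated in every dimension. This is why $k$ enters the exponent for frames and only the constant in the pair bound.

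## 4 Discussion

Recovering individual latents is statistically cheaper than reconstruction, and Theorem 1 gives the limit of the saving. It also qualifies the post hoc use of a trained encoder. Freezing the encoder is compatible with the optimal rates, but fitting the rotation on independent frames instead of pairs costs a factor $d^{k/2-2}$ for $k\ge4$, up to logarithms.

The upper bounds assume an exact LeJEPA optimum and do not count the data used to train it. The lower bounds hold end to end. The two match for $\sigma\asymp d^{-1/2}$ and non-integer $B>2$, and we do not claim optimality in other regimes. Finally, Theorem 2(c) rules out the hypothesis of the DSReg stability theorem below $d^k$ samples. It does not show that the DSReg algorithm fails at every such sample size.

## A Proofs

**Standard tools.** Besides Gaussian concentration and net arguments, we use three published facts.

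- *Hermite calculus* (Janson, 1997). If $\varphi=\sum_j\varphi_j$ is the decomposition by Hermite degree, then $\|\nabla\varphi\|_2^2=\sum_jj\|\varphi_j\|_2^2$ and $\mathbb E\,\varphi(h)\varphi(h^+)=\sum_j\rho^j\|\varphi_j\|_2^2$. A polynomial of degree at most $j$, scalar or vector valued, satisfies $\|\varphi\|_s\le(s-1)^{j/2}\|\varphi\|_2$ for $s\ge2$ (hypercontractivity).
- *Haar concentration* (Meckes, 2019, Chapter 5). If $f$ is $\Lambda$-Lipschitz on $SO(d)$ in Frobenius norm, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{Ct^2\Lambda^2/d}$.
- *Matrix Bernstein* (Tropp, 2012). Let $X$ be a random $d\times q$ matrix with $\|X\|\le M$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le V$. The mean of $n$ independent copies is within $C(\sqrt{Vt/n}+Mt/n)$ of $\mathbb EX$ with probability at least $1-(d+q)e^{-t}$.

### A.1 The constructed worlds are regular

We prove the first assertion of Theorem 2. For $j\in\{k,J\}$ write
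$$\Phi_j(w)=m^{-j/2}\langle T_j,w^{\otimes j}\rangle,\qquad \chi_j(w)=\phi(|w|^2/m)^j,$$
so that $F=\chi_k\Phi_k+\theta\chi_J\Phi_J$. Each random estimate below holds with probability at least $1-e^{-cm}$, with constants independent of $\theta$.

*Step 1: bounded rows.* A union bound over a product of $1/(2j)$-nets shows that the multilinear form $T_j$ is at most $C\sqrt m$ on unit vectors. Also $|\nu|\le1$ and $\|\nabla\nu\|\le C/\sqrt m$, because $\phi(s)$ and $s\phi'(s)$ are bounded. Hence $|\nabla F|\le C$ everywhere. Choose $c_0=1/C$.

*Step 2: upper bounds for the polynomials.* Fix a unit vector $v$. Then $m^{j/2}\partial_v\Phi_j$ is a sum of $j$ terms $\langle Z,w^{\otimes(j-1)}\rangle$, each with a standard Gaussian tensor $Z$. Such a term has $L^2$ norm $|\Sigma^{1/2}Z|$, where $\Sigma$ is the second moment matrix of $w^{\otimes(j-1)}$.

With $w'$ an independent copy of $w$, and since $j\ge3$,
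$$\operatorname{tr}\Sigma\le Cm^{j-1},\qquad \|\Sigma\|\le\|\Sigma\|_F=\big(\mathbb E\langle w,w'\rangle^{2j-2}\big)^{1/2}\le Cm^{(j-1)/2}\le Cm^{j-2}.$$
Gaussian concentration gives $|\Sigma^{1/2}Z|\le\sqrt{\operatorname{tr}\Sigma}+t\|\Sigma\|^{1/2}$ except with probability $e^{-t^2/2}$. Taking $t=C\sqrt m$ and a $1/2$-net of directions yields $\sup_{|v|=1}\|\partial_v\Phi_j\|_2\le Cm^{-1/2}$.

Summing over coordinates gives $\|\nabla\Phi_j\|_2\le C$, which also bounds the variance of $\Phi_j$. Its mean $\mathbb E_w\Phi_j$ is a centered Gaussian variable with variance $m^{-j}\mathbb E\langle w,w'\rangle^j\le Cm^{-j/2}$, so it is at most one in absolute value. Hermite calculus now gives, for all unit $v$,
$$\|\Phi_j\|_4+\|\nabla\Phi_j\|_4\le C,\qquad \|\partial_v\Phi_j\|_4+\|\nabla\partial_v\Phi_j\|_4\le Cm^{-1/2}.\tag{4}$$

*Step 3: a lower bound for the main term.* The law of $\Phi_k$ is rotation invariant, so for a fixed direction we may take $v=e_1$. Consider the $\binom{m-1}{k-1}$ squarefree monomials of degree $k-1$ in $w_2,\dots,w_m$. The corresponding Hermite coefficients of $\partial_1\Phi_k$ are independent $\mathcal N(0,k!\,m^{-k})$ variables. Since $k\ge3$, the chi-square lower tail gives $\|\partial_v\Phi_k\|_2\ge cm^{-1/2}$ except with probability $e^{-cm^2}$.

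A net of small constant mesh has $e^{Cm}$ points. A union bound and (4) give, after decreasing $c$,
$$\|\partial_v\Phi_k\|_2\ge cm^{-1/2}\quad\text{for all unit }v.\tag{5}$$

*Step 4: the normalization is a small perturbation.* The function $\phi^j$ equals one at $1$ and has bounded first and second derivatives. Therefore
$$\|\chi_j-1\|_4+\|\nabla\chi_j\|_4\le Cm^{-1/2},\qquad \|\partial_v\chi_j\|_4+\|\nabla\partial_v\chi_j\|_4\le Cm^{-1}.$$
Dropping the index $j$, the product rule gives
$$\partial_v(\chi\Phi)-\partial_v\Phi=(\chi-1)\partial_v\Phi+\Phi\,\partial_v\chi,$$
$$\nabla\partial_v(\chi\Phi)-\nabla\partial_v\Phi=(\chi-1)\nabla\partial_v\Phi+\partial_v\Phi\,\nabla\chi+\partial_v\chi\,\nabla\Phi+\Phi\,\nabla\partial_v\chi .$$
By Hölder's inequality and (4), each term on the right has $L^2$ norm at most $C/m$. Using (4) for the degree-$J$ part and then (5),
$$\|\partial_v(F-\Phi_k)\|_2+\|\nabla\partial_v(F-\Phi_k)\|_2\le\gamma\|\partial_v\Phi_k\|_2,\qquad \gamma=C(\theta+m^{-1/2}).$$
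The polynomial $\partial_v\Phi_k$ has degree $k-1$, so $\|\nabla\partial_v\Phi_k\|_2\le\sqrt{k-1}\,\|\partial_v\Phi_k\|_2$. Hence, when $\gamma<1$,
$$\|\partial_vF\|_2\ge(1-\gamma)cm^{-1/2},\qquad \frac{\|\nabla\partial_vF\|_2}{\|\partial_vF\|_2}\le\frac{\sqrt{k-1}+\gamma}{1-\gamma}.$$
Because $B>k-1$, the ratio is at most $\sqrt B$ for small $\theta$ and large $d$. A union bound covers all $d$ copies of $F$.

*Step 5: the remaining rows.* Direct calculation gives $|\nabla\psi|\le1$, $\|\nabla^2\psi\|\le d^{-1/2}$, and
$$\|\partial_v\psi\|_2^2=\frac1d\,\mathbb E\frac{|z|^2}{d+|z|^2}=\frac{1+o(1)}{2d}.$$
So $\psi$ satisfies condition 4 with constant $2+o(1)<B$. Since $\mathbb E\,\partial_v\psi=0$, adding a linear function cannot decrease $\|\partial_v\psi\|_2$, and it leaves the Hessian unchanged. The last $d+1$ rows therefore satisfy conditions 2–4 and depend on all latents. The footprints are $[p]\setminus\{i\}$, which are distinct. ∎

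### A.2 Lower bounds

We prove parts (a)–(c) of Theorem 2. Index the sampled latent states by $a$, and include one independent test state. Two states are *partners* if they belong to the same pair. Any other two distinct states are independent.

Let $\omega_a=z_a/|z_a|$ and $t_{ab}=\langle\omega_a,\omega_b\rangle$. Let $t^{(r)}_{ab}$ be the cosine between $z_{a,-r}$ and $z_{b,-r}$.

*Step 1: a typical design.* Let $\mathcal E$ be the event on which

- $|z_a|^2\ge d/2$ and $\omega_{a,r}^2\le d^{-1/2}$ for all $a,r$;
- $|t_{ab}|\le d^{-1/4}$ for independent states;
- $|t_{ab}|\le(1+\rho)/2$ for partners.

Since $n\le d^k$, Gaussian tail bounds give $\mathbb P(\mathcal E^c)\le e^{-c\sqrt d}$. On $\mathcal E$, every $\nu(z_{a,-r})$ is a unit vector, and
$$t_{ab}^{(r)}=\frac{t_{ab}-\omega_{a,r}\omega_{b,r}}{\sqrt{(1-\omega_{a,r}^2)(1-\omega_{b,r}^2)}},\qquad |t^{(r)}_{ab}-t_{ab}|\le Ce_{abr},\quad e_{abr}:=\omega_{a,r}^2+\omega_{b,r}^2.\tag{6}$$

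*Step 2: the observations are well-conditioned Gaussian vectors.* Let $Y_r$ list the values of $F_r$ on the sample. Given $Q$ and the states, $Y_1,\dots,Y_d$ are independent centered Gaussian vectors. On $\mathcal E$ their covariances are
$$K_r=\big[\xi(t_{ab}^{(r)})\big],\qquad \xi(t)=t^k+\theta^2t^J .$$
Define also $K_0=[\xi(t_{ab})]$. It is a function of the embeddings $h_a$ alone, since rotations preserve angles.

Entrywise powers of Gram matrices are positive semidefinite, so $K_r\succeq\theta^2[(t^{(r)}_{ab})^J]$. The matrix in brackets has unit diagonal. By (6), its off-diagonal absolute row sums are at most
$$\frac{1+\rho}2+o(1)+2n(2d^{-1/4})^{4k+1}=\frac{1+\rho}2+o(1).$$
The same reasoning applies to $K_0$. By Gershgorin's theorem, on $\mathcal E$,
$$K_0,K_1,\dots,K_d\succeq\mu I,\qquad \mu=\theta^2(1-\rho)/4.\tag{7}$$

*Step 3: the covariances barely depend on the rotation.* Let $\Delta_r=K_r-K_0$. Its diagonal vanishes, which is the purpose of the normalization $\nu$. Since $|\xi'(t)|\le C|t|^{k-1}$ on $[-1,1]$, (6) gives
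$$|(\Delta_r)_{ab}|\le C(|t_{ab}|+e_{abr})^{k-1}e_{abr}.$$

For each fixed $s$, a coordinate of a uniform unit vector has $L^s$ norm $O(d^{-1/2})$. The same holds for $t_{ab}$ when the states are independent. By Hölder's inequality, the square of the last bound has expectation at most $Cd^{-k-1}$ for independent states and $Cd^{-2}$ for partners. Therefore
$$\mathbb E\,\mathbf 1_{\mathcal E}\sum_{r=1}^d\|\Delta_r\|_F^2\le C\Gamma,\qquad \Gamma=\begin{cases}n^2d^{-k}&\text{for frames},\\ n^2d^{-k}+n/d&\text{for pairs}.\end{cases}\tag{8}$$

*Step 4: comparison with uninformative data.* Let $\mathbb P_0$ draw $Q$ and the states as before, and then draw each $Y_r$ independently from $\mathcal N(0,K_0)$. Under $\mathbb P_0$, the embeddings and all observations are jointly independent of $Q$.

Let $\mathbb P_1$ follow the true law on $\mathcal E$ and $\mathbb P_0$ on $\mathcal E^c$. Its total variation distance from the true law is at most $\mathbb P(\mathcal E^c)$. Bounding a Kullback–Leibler divergence by its symmetrization and using (7),
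$$\mathrm{KL}\big(\mathcal N(0,K_r)\,\|\,\mathcal N(0,K_0)\big)\le\tfrac12\operatorname{tr}(K_0^{-1}\Delta_rK_r^{-1}\Delta_r)\le\frac{\|\Delta_r\|_F^2}{2\mu^2}.$$
The chain rule and (8) give $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le C\Gamma$.

*Step 5: parts (a) and (b).* Fix $R$ with unit rows $R_j$. Each $\langle R_j,q_i\rangle$ is sub-Gaussian with variance proxy $1/d$. Hence
$$\mathbb E_Q\,\mathrm{MCC}\le\frac1d\sum_i\mathbb E\max_j|\langle R_j,q_i\rangle|\le m_0:=\sqrt{2\log(2d)/d}.$$
As a function of $Q$, the MCC is $d^{-1/2}$-Lipschitz in Frobenius norm. Under $\mathbb P_0$ the estimator's output is independent of $Q$, so Haar concentration gives
$$\mathbb E_0\,e^{t(\mathrm{MCC}-m_0)}\le e^{Ct^2/d^2}\qquad(t>0).$$
The entropy inequality $\mathbb E_1X\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log\mathbb E_0e^X$ then yields
$$\mathbb E_1\mathrm{MCC}\le m_0+C\Gamma/t+Ct/d^2 .$$
Take $t=d\sqrt\Gamma$ and add $\mathbb P(\mathcal E^c)$. This proves (a) and (b).

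*Step 6: part (c).* We omit the factor $c_0$. Condition on $Q$ and all states, and write $*$ for the evaluation point and $w=z_{*,-r}$. Then $(U,Y_r)$ is centered Gaussian and independent of the other observations.

Let $\kappa_a$ be the covariance of $U$ with entry $a$ of $Y_r$. On $\mathcal E$, Gaussian conditioning and (7) show that the best predictor lowers the squared error by at most $\mu^{-1}\sum_a|\kappa_a|^2$. There are two cases.

- If $U=F_r(w)$, then $|\kappa_a|^2\le C|t_{*a}^{(r)}|^{2k}$.
- If $U=\nabla F_r(w)$, then $\kappa_a=\xi'(t^{(r)}_{*a})\nabla\nu(w)^\top\nu(z_{a,-r})$, so $|\kappa_a|^2\le C|t_{*a}^{(r)}|^{2k-2}/d$.

Both bounds have expectation at most $Cd^{-k}$ when state $a$ is independent of $*$. For a gradient at a sample point there are two further terms, from the point itself and its partner. Each is at most $C/d$.

For every $w$ we have $\mathbb EF(w)^2=\xi(|\nu|^2)\le C$ and
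$$\mathbb E|\nabla F(w)|^2=\xi'(|\nu|^2)\|\nabla\nu\|_F^2+\xi''(|\nu|^2)|\nabla\nu^\top\nu|^2\le C .$$
So $\mathcal E^c$ contributes at most $C\,\mathbb P(\mathcal E^c)$, and the total reduction in error is at most $Cn/d^k+C/d$.

When $m/2\le|w|^2\le2m$, the two second moments equal $\xi(1)$ and $\xi'(1)(m-1)/|w|^2$. Hence $\mathbb E|U|^2\ge c$, which proves (c). ∎

### A.3 From subspaces to individual latents

We prove Proposition 1. Write $P_r^1=P_r$ and $P_r^0=I-P_r$, and likewise for $\widehat P_r$. Let $s_i\in\{0,1\}^p$ be the indicator of $\mathcal S_i$.

*Step 1: short separating sets.* Any set of at most $d$ distinct binary strings can be ordered as $a_1,a_2,\dots$ so that $a_j$ differs from every later string somewhere on a set $\mathcal C_j$ of at most $\log_2d$ coordinates.

To find $a_1$, choose a coordinate on which the strings disagree, keep the smaller side, and repeat until one string remains. Each choice at least halves the set. Then remove $a_1$ and start again.

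*Step 2: short patterns can be counted exactly.* Let $|\mathcal C|\le1+\log_2d$ and $a\in\{0,1\}^{\mathcal C}$. The matrix $\sum_{r\in\mathcal C}P_r^{1-a(r)}$ has nonnegative integer eigenvalues. Its nullity is the number of latents $i$ with $s_i|_{\mathcal C}=a$.

Replacing each $P_r$ by $\widehat P_r$ changes the matrix by less than $1/2$ in operator norm. By Weyl's inequality, the desired count is the number of eigenvalues of the estimated matrix below $1/2$.

*Step 3: recover the footprints.* Suppose we know the distinct length-$r$ prefixes of the $s_i$ and their multiplicities. Order them as in Step 1. Let $N_j$ be the number of latents with prefix $a_j$ and next bit $1$.

Apply Step 2 to the pattern that equals $a_j$ on $\mathcal C_j$ and $1$ at coordinate $r+1$. The result is
$$N_j+\sum_{l<j:\ a_l=a_j\text{ on }\mathcal C_j}N_l .$$
This triangular system determines every $N_j$, and hence the prefixes of length $r+1$ with their multiplicities. Induction from the empty prefix gives all footprints. Relabel the latents to agree with the recovered list.

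*Step 4: a semidefinite program for the directions.* Find $X_1,\dots,X_d\succeq0$ with $\sum_jX_j=I$ and $\operatorname{tr}X_j=1$ such that, for all $r$ and $b\in\{0,1\}$,
$$\widehat P_r^b\Big(\sum_{j:\,s_j(r)\ne b}X_j\Big)\widehat P_r^b\preceq4\eta^2I,\qquad \operatorname{tr}(X_j\widehat P_r^b)\le4\eta^2\ \text{ whenever }s_j(r)\ne b.\tag{9}$$
Since $\|\widehat P_r^bP_r^{1-b}\|\le\eta$, the choice $X_j=(1-\eta^2)q_jq_j^\top+\eta^2I/d$ satisfies (9) with $2\eta^2$ in place of $4\eta^2$. Every inequality constraint thus has slack at least $\eta^2/d$ at this point. The ellipsoid method finds a feasible point in time polynomial in $d,p,\log(1/\eta)$.

*Step 5: every feasible point is accurate.* Put $W_{ij}=q_i^\top X_jq_i\ge0$, so that $\sum_iW_{ij}=1$. Fix $i$ and $r$. Let $b=s_i(r)$ and $Y=\sum_{j:\,s_j(r)\ne b}X_j\preceq I$. Then
$$\sum_{j:\,s_j(r)\ne s_i(r)}W_{ij}=|Y^{1/2}q_i|^2\le\big(|Y^{1/2}\widehat P_r^bq_i|+\eta\big)^2\le9\eta^2 .$$
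Now fix $j$ and $r$, and let $b\ne s_j(r)$. Since $\|X_j^{1/2}\|_F=1$,
$$\sum_{i:\,s_i(r)\ne s_j(r)}W_{ij}=\|X_j^{1/2}P_r^b\|_F^2\le\big(\|X_j^{1/2}\widehat P_r^b\|_F+\eta\big)^2\le9\eta^2 .$$

Apply Step 1 to the footprints. Any two distinct strings $s_i,s_j$ differ on $\mathcal C_i\cup\mathcal C_j$. Sum the first bound over all $i$ and $r\in\mathcal C_i$, and the second over all $j$ and $r\in\mathcal C_j$. This gives
$$\sum_j(1-W_{jj})=\sum_{i\ne j}W_{ij}\le18\,\eta^2d\log_2d .$$

*Step 6: rounding.* Let $v_j$ be a top unit eigenvector of $X_j$. Its eigenvalue is at least $W_{jj}$, so the other eigenvalues sum to at most $1-W_{jj}$. Hence $W_{jj}\le\langle v_j,q_j\rangle^2+1-W_{jj}$, and so
$$|\langle v_j,q_j\rangle|\ge1-2(1-W_{jj}).$$

Choose the signs of the $q_j$ to make these inner products nonnegative, which does not affect the MCC. The matrix $V=[v_1,\dots,v_d]$ then satisfies $\|V-Q\|_F^2\le4\sum_j(1-W_{jj})$. Let $R^\top$ be a nearest orthogonal matrix to $V$. Then $\|R^\top-Q\|_F\le2\|V-Q\|_F$, and
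$$1-\mathrm{MCC}\le\frac{\|R^\top-Q\|_F^2}{2d}\le144\,\eta^2\log_2d .\qquad∎$$

### A.4 Estimating the subspaces

**Lemma 1 (Matrix means).** *Let $X$ be a random $d\times q$ matrix with $\|v^\top Xw\|_s\le As^b$ for all unit $v,w$ and all $s\ge2$. Let $n\ge d$ and $\ell\ge\log(2n(d+q))$. With probability at least $1-e^{-\ell}$, the mean of $n$ independent copies is within $C_bA\ell^{b+1}\sqrt{(d+q)/n}$ of $\mathbb EX$.*

*Proof.* Minkowski's inequality bounds the $L^s$ norm of $\|X\|_F$ by $A\sqrt{dq}\,s^b$. So $\|X\|$ exceeds $M=eA\sqrt{dq}\,(4\ell)^b$ with probability at most $e^{-4\ell}$. Replace $X$ by zero on that event. This changes some sample with probability at most $ne^{-4\ell}$. By Cauchy–Schwarz, it moves the expectation by at most $2^bAe^{-2\ell}$ in operator norm.

Apply matrix Bernstein with $V=4^bA^2(d+q)$ and $t=4\ell$, and use $\sqrt{dq}/n\le\sqrt{q/n}$. ∎

**Lemma 2 (Spectral projectors).** *Let $P$ be an orthogonal projector, let $G=PGP\succeq\lambda P$, and let $0\le\tau<\lambda/4$. Let $\widehat P$ project onto the eigenvectors of a symmetric matrix $\widehat G$ with eigenvalue above $\lambda/4$.*

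*(i) If $\frac12G-\tau I\preceq\widehat G\preceq\frac32G+\tau I$, then $\|\widehat P-P\|^2\le8\tau/\lambda$.*

*(ii) If $\|\widehat G-G\|\le\tau$, then $\|\widehat P-P\|\le4\tau/\lambda$.*

*Proof.* In both cases the min-max principle shows that $\widehat P$ and $P$ have equal rank. Hence $\|\widehat P-P\|=\|\widehat P(I-P)\|$. Let $v\in\ker P$ be a unit vector.

In case (i), $\widehat G+\tau I\succeq0$, so $\frac\lambda4|\widehat Pv|^2\le v^\top(\widehat G+\tau I)v\le2\tau$. In case (ii), $\frac\lambda4|\widehat Pv|\le|\widehat Gv|\le\tau$. ∎

**Proof of Theorem 3.** Fix $r$ and write $f(h)=g_r(Q^\top h)$. For a unit vector $v$, let $\varphi=\partial_vf$. Then $\varphi=0$ if $P_rv=0$, and in general
$$\|\varphi\|_2\ge\sigma|P_rv|,\qquad \sum_jj\|\varphi_j\|_2^2\le B\|\varphi\|_2^2.\tag{10}$$
Since $\sigma\le1$, the condition $\varepsilon\le1$ ensures $n\ge4d$. We apply Lemma 1 with $\ell=CL$, which permits a union bound over all rows.

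*Step 1: the mean of the pair statistic.* Let $\varpi(h,h^+)$ be the Gaussian density of an embedded pair. Direct differentiation shows that the symmetric part of $\nabla_h\nabla_{h^+}^\top\varpi/\varpi$ is
$$S=\frac12\left(\frac{\bar u\bar u^\top-I}{1+\rho}-\frac{uu^\top-I}{1-\rho}\right).$$
The statistic (2) equals $-\frac12(f(h^+)-f(h))^2S$. Integrate by parts once in $h$ and once in $h^+$. The two pure squares vanish, and the expectation is
$$G=\mathbb E\,\nabla f(h)\nabla f(h^+)^\top ,$$
which is symmetric because the pair is exchangeable. By Jensen's inequality and (10),
$$v^\top Gv=\sum_j\rho^j\|\varphi_j\|_2^2\ge\rho^B\|\varphi\|_2^2 .$$
Thus $G=P_rGP_r\succeq\lambda P_r$.

*Step 2: concentration for pairs.* The difference $f(h^+)-f(h)$ is a centered Lipschitz function of the standard Gaussian vector $(u,\bar u)$, so its $L^s$ norm is at most $C\sqrt s$. Also $\|v^\top Sw\|_s\le Cs$ for unit $v,w$. Lemma 1 applies with $b=2$, and Lemma 2(ii) gives
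$$\|\widehat P_r-P_r\|^2\le CL^C\frac d{n\sigma^4}.\tag{11}$$

*Step 3: the mean of the frame statistic.* Integration by parts gives $\mathbb E\Psi=0$. It also shows that $\widehat A_{r,1}$ and $\widehat A_{r,2}$ have common mean $A$, with $A_{i\alpha}=\mathbb E[\partial_if\,H_\alpha]$. Put $G=AA^\top$. By (10),
$$v^\top Gv=\sum_{j<k}\|\varphi_j\|_2^2\ge(1-B/k)\|\varphi\|_2^2 .$$
Again $G=P_rGP_r\succeq\lambda P_r$.

*Step 4: concentration for frames.* For unit $v\in\mathbb R^d$ and $w\in\mathbb R^D$, let $H=\sum_\alpha w_\alpha H_\alpha$. Then $v^\top\Psi w=\langle v,h\rangle H-\partial_vH$ is a polynomial of degree at most $k$. Its squared $L^2$ norm is $\|H\|_2^2+\|\partial_vH\|_2^2\le k$. The factor $x_r-x_r'$ is sub-Gaussian, so hypercontractivity verifies the hypothesis of Lemma 1 with $b=(k+1)/2$.

Write $E_i=\widehat A_{r,i}-A$, and note that $d\le D\le Cd^{k-1}$. For any fixed $D\times d$ matrix $V$ with orthonormal columns, Lemma 1 gives
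$$\|E_i\|\le CL^C\sqrt{D/n},\qquad \|E_iV\|\le\beta:=CL^C\sqrt{d/n}.\tag{12}$$

Condition on the second half of the sample, and choose $V$ whose range contains that of $E_2^\top$. Since $E_1$ is independent of this choice,
$$\|E_1E_2^\top\|\le\|E_1V\|\,\|E_2\|\le CL^Cd^{k/2}/n .$$
Next apply (12) with $V$ taken from the polar decomposition $A^\top=VG^{1/2}$. Expanding (3) gives, for every unit $v$,
$$|v^\top(\widehat G_r-G)v|\le2\beta|G^{1/2}v|+\|E_1E_2^\top\|\le\tfrac12v^\top Gv+2\beta^2+\|E_1E_2^\top\| .$$
Since $k\ge2$, Lemma 2(i) applies with $\tau=CL^Cd^{k/2}/n$. Hence
$$\|\widehat P_r-P_r\|^2\le CL^C\frac{d^{k/2}}{n\sigma^2}.\tag{13}$$

*Step 5: combine.* Let $\eta^2$ be the right side of (11) or (13). If the constant in the definition of $\varepsilon$ is large enough, then $\varepsilon\le1$ implies the smallness conditions in Lemma 2 and Proposition 1, and $144\,\eta^2\log_2d\le\varepsilon$. Proposition 1 gives the claim. For frames, $\varepsilon\le1$ also implies $D\le Cn^2$, so the running time is polynomial in $n,d,p$. ∎

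**Proof of Theorem 1.** For the upper bounds, apply Theorem 3 with $\sigma^2=c_*^2/d$ and $\varepsilon,\delta\le0.005$. A sample of pairs contains a sample of frames, so with pairs we may use the better of the two estimators.

For the lower bounds, let $n$ be a sufficiently small constant times the stated power of $d$. Parts (a) and (b) of Theorem 2 bound the average MCC by $1/2$. The random world is regular with probability $1-o(1)$, so every estimator has expected MCC below $0.99$ in some regular world. ∎

## B Additional discussions

**Identifiability in JEPAs.** The footprint condition, the margin $\sigma$, and the population identifiability theorem are due to Zheng et al. (2026), building on Klindt et al. (2026) and Zheng et al. (2022). Wang and Gao (2026) resolve the rotation from pairs when the latents have distinct timescales. Here the timescales coincide. We know of no earlier sample complexity bounds under Structural Diversity.

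**Multi-index models.** Each observation is a Gaussian multi-index model, and finding its subspace from gradient outer products is classical (Samarov, 1993). The closest result is that of Damian et al. (2025), whose Hermite U-statistic underlies the split-sample form (3). For index dimension $s$, they obtain operator-norm error $\tau$ from $d^{k/2}/\tau+ds^k/\tau^2$ samples. That bound is designed for fixed $s$ and exceeds the reconstruction barrier $d^k$ when $s\asymp d$. Our relative-error analysis has no $s^k$ term. Their lower bound concerns low-degree polynomial tests, in a regime where unrestricted estimators are expected to need only order $d$ samples. Theorem 2 applies to all estimators.

**Learning less than the function.** Kong and Valiant (2018) estimate how well a model can predict from far fewer samples than fitting it requires. Theorem 1 shows a saving of this type for an entire coordinate system. The $d^k$ barrier in Theorem 2(c) follows the mechanism known for inner-product kernels (Ghorbani et al., 2021). We establish it for Jacobians and paired data inside the regular class.

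**Temporal correlation.** Random-walk data are known to give computational advantages for Boolean functions (Bshouty et al., 2005; Cornacchia et al., 2026). The separation here is information-theoretic. The integration by parts behind (2) is a form of the theorem of Price (1958).

**Short separating sets.** The halving argument in Appendix A.3 is standard in teaching theory (Doliwa et al., 2014), and its two-sided use is the no-clash property of Kirkpatrick et al. (2019). Recovering strings from short marginals follows Wigderson and Yehudayoff (2016). Proposition 1 combines these ideas with exact spectral counts and the program (9).
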